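# Abstention Buys Lookahead: Optimal Agnostic Regret under Adversarial Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic online classification of an i.i.d. stream mixed with adversarial injections, where the learner may abstain and is charged only for abstaining on i.i.d. rounds. Montasser (2026) proposed comparing such a learner with the best hypothesis on the rounds where it chose to predict. We identify the parameter that governs this regret. It is the *$k$-round Littlestone dimension* $L_k$, which equals the VC dimension at $k=1$ and increases to the Littlestone dimension. For every class of VC dimension $d$, horizon $T$ and abstention budget $d^2\log^4T\le A\le T/16$, the optimal regret against oblivious injections with arbitrary labels is $\sqrt{T L_{\lceil T/A\rceil}}$, up to a factor $O(\log T)$. The same quantity governs online learning with no abstention when the instances are announced $A$ at a time. As corollaries, the only balanced rates are $\sqrt T$, $T^{2/3}$ and $T$, up to logarithms, and we obtain near-optimal bounds for halfspaces and threshold networks against adaptive injections.

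## 1 Introduction

The difficulty of online classification depends on where the instances come from. For i.i.d. instances it is measured by the VC dimension. For adversarial instances it is measured by the Littlestone dimension [Lit88, BPS09], which can be infinite when the VC dimension is one. Goel et al. [GHMS23] proposed a model in between. Each of $T$ instances is either *clean*, meaning drawn from an unknown distribution $D$, or injected by an adversary. The learner is not told which. It may output $\perp$ in place of a label, and its abstention error $\mathrm{Abs}$ is the number of clean rounds on which it does so.

Montasser [Mon26] extended this model to arbitrary labels and introduced a benchmark suited to it, the best error on the predicted rounds:
$$\mathrm{OPT}_{\rm cen}=\min_{h\in\mathcal H}\sum_{t:\hat y_t\ne\perp}\mathbf 1[h(x_t)\ne y_t],\qquad \mathrm{Reg}=\sum_{t:\hat y_t\ne\perp}\mathbf 1[\hat y_t\ne y_t]-\mathrm{OPT}_{\rm cen}.$$
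An abstention earns no credit against this benchmark, because the comparator is excused too. Its only use is to select the rounds on which the two are compared. We ask how much this power of selection is worth.

> *Which parameter of a class determines the regret on the predicted rounds, given a budget of $A$ clean abstentions?*

The known upper bound applies to classes with a bounded bracketing number $N_{[\,]}$, witnessed by brackets of VC dimension $d_{\mathcal B}$. For $A\gtrsim d_{\mathcal B}^2\log^4T$, it gives regret $O(T\sqrt{\log N_{[\,]}/A})$, even against adaptive injections [Mon26, Theorem 2]. The two errors then balance at about $T^{2/3}$. The known lower bounds come from the realizable setting and balance at $\sqrt T$ [EG26, YB26, BEGNY26]. So the optimal exponent was unknown even for thresholds, and VC classes without good brackets had no general guarantee.

### 1.1 Our Contributions

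The answer is a version of the Littlestone dimension in which the adversary must present its instances in $k$ batches. We write it $L_k$ (Definition 1). The relevant number of batches is $k=\lceil T/A\rceil$.

**Results.** Section 3 has the formal statements, and Table 1 compares them with earlier work.

- Theorem 1 gives a learner for every VC class under oblivious injections and adaptive labels. Its regret is $\tilde O(\sqrt{TL_k}+kd)$. It needs no brackets, and it decides when to abstain without looking at any label.
- Theorem 2 shows that every class forces regret $\Omega(\sqrt{T\min\{T,L_k\}})$, even if all labels are revealed.
- Corollary 1 concludes that, for every class, a budget of $A\ge d^2\log^4T$ abstentions is worth the same as seeing the instances $A$ at a time. Corollary 2 shows that $T^{2/3}$ is the optimal balanced rate for every VC class of infinite Littlestone dimension.
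- Corollary 3 treats adaptive injections. The bound of [Mon26] for halfspaces is optimal up to logarithms. Its bound for compositions of halfspaces can be improved: over long horizons, only the first layer matters.

| Class | Injections | Upper bound in [Mon26] | Optimal regret |
|---|---|---|---|
| Any VC class | oblivious | $\sqrt{Tk\log N_{[\,]}}$, given suitable brackets | $\sqrt{TL_k}$ |
| Halfspaces in $\mathbb R^p$ | adaptive | $\sqrt{Tkp}$ | $\sqrt{Tkp}$ |
| A class $\mathcal F$ applied to $w$ halfspaces | adaptive | $\sqrt{Tkw(d_{\mathcal F}+p)}$ | $\sqrt{Tkwp}$ |

*Table 1: Regret with abstention budget $A$ and $k=\lceil T/A\rceil$, up to logarithmic factors, under the conditions of Corollaries 1 and 3. Here $d_{\mathcal F}$ is the VC dimension of $\mathcal F$.*

**Techniques.** The learner of [Mon26], and the censored-feedback learner of [BEGNY26] for oblivious injections, restart periodically. Each restart pays for the class again. To reach $L_k$, which can be far below $kd$, we must keep the progress made in earlier blocks.

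- We weight each shattered subset of the history by the dimension that survives when the subset is relabeled. A whole block can be added to this potential at almost no cost, by spending one batch.
- We average the logarithm of the potential over subsamples of a random density. This turns a leave-one-out bound into an exponential moment bound, which survives a union bound over labelings.

### 1.2 Related Literature

**Adversarial injections.** In the realizable setting, Yu and Blanchard [YB26] showed that all VC classes are learnable under oblivious injections. Blanchard et al. [BEGNY26] found the optimal tradeoff for the worst class of each VC dimension. Leave-out potentials were suggested in [GHMS23] and developed in [EG26, BEGNY26]. Without its weights and its averaging, our potential is a shattering count of that kind. Our lower bound combines the device of phases that could each be clean [EG26, YB26] with random labels along a tree [BPS09].

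**Between the VC and Littlestone dimensions.** Shattered trees with a fixed number of points per node define the op-ranks of Guingona and Hill [GH15], for which Chase and Freitag [CF18] prove a Sauer–Shelah lemma. Related trees govern learning curves [BHMST23]. The dimension $L_k$ is a variant that fixes the depth and lets the node sizes vary. Lookahead over the whole horizon is transductive online learning [BKM97, HMS23].

**From leave-one-out to concentration.** Wu et al. [WHGS22] and Aden-Ali et al. [ACSZ23] use reverse martingales to obtain tail bounds for symmetric predictors. Lemma 6 is a version of their argument.

## 2 Preliminaries and Technical Definitions

**Problem setup.** Fix $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ with VC dimension $d\ge1$ and Littlestone dimension $\mathrm{Ldim}$, and fix $T\ge2$. The adversary picks a distribution $D$, hidden from the learner. In round $t$:

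1. The adversary privately declares the round clean or injected. A clean $x_t$ is a fresh draw from $D$, and an injected $x_t$ is arbitrary.
2. The adversary picks any label $y_t\in\{0,1\}$.
3. The learner sees $x_t$ and outputs $\hat y_t\in\{0,1,\perp\}$.
4. Under *full* feedback it then sees $y_t$. Under *censored* feedback it sees $y_t$ only if $\hat y_t\neq\perp$.

An *adaptive* adversary may base every choice on the history. An *oblivious* adversary fixes the injected rounds and instances in advance. Its labels may still depend on the history and on $x_t$.

The symbol $\lesssim$ hides universal constants, and $\log$ has base 2. We assume that the functions of instances defined below are measurable, as is automatic for countable $\mathcal X$.

**Batches.** A *sample* $\sigma=((x_i,y_i))_{i\in I}$ is a finite indexed family of labeled examples, and $+$ denotes concatenation. For $V\subseteq\mathcal H$, let $V[\sigma]$ be the set of hypotheses in $V$ consistent with $\sigma$. The sample is *realizable* if $\mathcal H[\sigma]\ne\emptyset$.

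**Definition 1 ($k$-round Littlestone dimension).** Let $L_0(V)=0$ for $V\ne\emptyset$, and $L_0(\emptyset)=-\infty$. For $k\geq1$, let
$$L_k(V)=\sup_{n\ge0,\ x_1,\dots,x_n\in\mathcal X}\Big(n+\min_{y\in\{0,1\}^n}L_{k-1}\big(V[((x_i,y_i))_{i\le n}]\big)\Big).$$
We abbreviate $L_k=L_k(\mathcal H)$.

In words, one player presents a batch shattered by the current version space, and the other player labels it. The number $L_k$ is the total size that the first player can guarantee over $k$ batches.

**Lemma 1.** *The quantity $L_k(V)$ is nondecreasing in $k$ and in $V$. Moreover,*
$$L_1=d,\qquad L_{j+k}\le L_j+L_k,\qquad \min\{k,\mathrm{Ldim}\}\le L_k\le\min\{kd,\mathrm{Ldim}\}.$$
*For a product of VC classes on disjoint domains, $L_k$ is the sum of the values for the factors.*

*Proof.* The empty batch gives monotonicity in $k$. Monotonicity in $V$ follows by induction, and $L_1=d$ is immediate. Induction on $j$ gives $L_{j+k}(V)\le L_j(V)+L_k$ for nonempty $V$, and hence $L_k\le kd$. Batches of size one give $L_k\ge\min\{k,\mathrm{Ldim}\}$. Presenting each batch one point at a time gives $L_k\le\mathrm{Ldim}$. For a product, a batch splits into one batch per factor, so by induction the supremum and the minimum both split. ∎

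For example, thresholds on an interval have $L_k=k$. A product of threshold classes with $2^{b_1},\dots,2^{b_d}$ members has $L_k=\sum_i\min\{k,b_i\}$, where $b_i=\infty$ is allowed. So every nondecreasing concave integer sequence with $L_0=0$ occurs. In particular, $d$ and $\mathrm{Ldim}$ do not determine $L_k$.

**Experts.** An *expert* $E$ is a deterministic rule with outputs $E_t=E(x_1,\dots,x_t)\in\{0,1,\perp\}$. A family of experts *covers* $\mathcal H$ if, for every $x_1,\dots,x_T$ and every $h\in\mathcal H$, some member has $E_t\in\{h(x_t),\perp\}$ for all $t$.

## 3 Main Results

**Theorem 1.** *Let $d<\infty$ and $k\in[T]$. Algorithm 1, run with the experts of Section 5.1 and a suitable threshold $\rho$, uses only censored feedback. Against every distribution and every oblivious adversary, it satisfies*
$$\mathbb E[\mathrm{Reg}]\lesssim\sqrt{TL_k}\,\log T+kd\log^3T\qquad\text{and}\qquad\mathbb E[\mathrm{Abs}]\le2\lceil T/k\rceil .$$

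> **Algorithm 1: Filter, then predict.**
> *Input:* a family of $N$ experts and a threshold $\rho>0$.
> Give each expert two weights $u(E)=v(E)=1$, and set $\eta=\sqrt{8\ln N/T}$. In round $t$:
> 1. Compute $a_t=\sum_Eu(E)\mathbf 1[E_t=\perp]\big/\sum_Eu(E)$.
> 2. If $a_t>\rho$, output $\perp$ and move to the next round.
> 3. Otherwise, double $u(E)$ for each $E$ with $E_t=\perp$, and treat these outputs as $0$.
> 4. Predict $E_t$ for an expert $E$ drawn with probability proportional to $v(E)$.
> 5. Receive $y_t$, and multiply $v(E)$ by $e^{-\eta}$ for each $E$ with $E_t\ne y_t$.

The threshold rule in step 2 comes from [Mon26, Algorithm 2]. Here it has its own weights, so the set of predicted rounds is a function of the instances alone. The next theorem shows that using the labels cannot substantially improve the leading term.

**Theorem 2.** *Let $\mathcal H$ be any class with $d\ge1$, and let $1\le A\le T/16$ be an integer. Suppose a learner with full feedback has $\mathbb E[\mathrm{Abs}]\le A$ against every distribution and every oblivious adversary. Then, on some fixed sequence of injected labeled examples,*
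$$\mathbb E[\mathrm{Reg}]\gtrsim\sqrt{T\min\{T,L_{\lceil T/A\rceil}\}}.$$

Let $R_{\rm abs}(T,A)$ be the minimax expected regret against oblivious adversaries, among learners that guarantee $\mathbb E[\mathrm{Abs}]\le A$ against them. Let $R_{\rm look}(T,A)$ be the minimax expected regret of adversarial online learning with *lookahead $A$*. In that problem the learner never abstains, time is cut into blocks of length $A$, and the instances of each block are revealed at its start.

**Corollary 1 (Abstention equals lookahead).** *Let $A$ be an integer with $d^2\log^4T\le A\le T/16$, and let $k=\lceil T/A\rceil$. Under either kind of feedback,*
$$\sqrt{TL_k}\lesssim R_{\rm abs}(T,A)\lesssim\sqrt{TL_k}\,\log T,\qquad \sqrt{TL_k}\lesssim R_{\rm look}(T,A)\lesssim\sqrt{TL_k\log T}.$$

**Corollary 2 (Three rates).** *Fix $\mathcal H$. Up to logarithmic and class-dependent factors, the best common bound on $\mathbb E[\mathrm{Reg}]$ and $\mathbb E[\mathrm{Abs}]$ against oblivious adversaries is*

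- *$\sqrt T$ if $\mathrm{Ldim}<\infty$;*
- *$T^{2/3}$ if $d<\infty=\mathrm{Ldim}$;*
- *$T$ if $d=\infty$.*

Thus thresholds already have the worst exponent of any VC class. By contrast, with realizable labels and full feedback they can be learned with no mistakes and $O(\log T)$ clean abstentions [GHMS23].

### 3.1 Refined Guarantees for Halfspaces and Networks

Let $\mathcal F$ be a class of Boolean functions on $\{0,1\}^w$ that has VC dimension $d_{\mathcal F}$ and contains AND. Let $\mathcal G$ consist of the functions $f(h_1,\dots,h_w)$, where $f\in\mathcal F$ and the $h_i$ are halfspaces in $\mathbb R^p$, with $p\ge2$. Halfspaces are the case $w=1$. For a threshold network, $w$ is the width of the first layer and $\mathcal F$ describes the remaining layers.

**Corollary 3 (Compositions of halfspaces).** *Let $A$ be an integer with*
$$wp^3\log^2p\,\log^3T\le A\le T/\max\{16,d_{\mathcal F}\}.$$
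*Some learner for $\mathcal G$ with censored feedback satisfies, against every adaptive adversary,*
$$\mathbb E[\mathrm{Abs}]\le A\qquad\text{and}\qquad\mathbb E[\mathrm{Reg}]\lesssim T\sqrt{wp\log T/A}.$$
*Every learner with this abstention guarantee has worst-case expected regret $\gtrsim T\sqrt{wp/A}$.*

The corresponding bound in [Mon26, Corollary 4] has $w(d_{\mathcal F}+p\log T)$ in place of $wp\log T$, and $d_{\mathcal F}$ can be as large as $2^w$. The three corollaries are proved in Appendix A.

## 4 Overview of Our Algorithmic Approach

**Warmup: with lookahead.** Suppose the instances arrive in $k$ blocks. An expert can name the comparator's labels at the start of each block. Naming them from scratch costs about $d\log T$ bits per block. However, at most $(T+1)^g$ labelings of a block lower the dimension of the version space by $g$ or less (Lemma 4). The drops add up to at most $L_k$, so $O(L_k\log T)$ bits suffice for the whole horizon.

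**Challenge: without lookahead.** Now the expert can name the labels of a block only at its end. During the block it must abstain or predict, and its description must list the rounds where its default prediction is wrong, as in [BPS09]. Two difficulties arise.

First, the corrections in all blocks must be paid from one budget of order $L_k\log T$. We use a potential that falls by a constant at each correction. When the labels of a finished block are added, we pass from $L_j$ to $L_{j-1}$. By Definition 1, this cancels almost all the growth caused by the new points.

Second, every expert must rarely abstain under $D$. A union bound over experts would need about $L_k$ clean examples, which can be far more than $A$. We therefore make the expert forget where its old corrections occurred. Its state is the labeled history up to a recent time, together with a few recent corrections. There are only $\exp(O(d\log^2T))$ such states, and each treats the old clean examples symmetrically.

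## 5 Proof of Theorem 1

We first reduce the theorem to the construction of experts. For a given family, let
$$\gamma_t=\max_E\ \mathbb P_{x\sim D}\big(E(x_1,\dots,x_{t-1},x)=\perp\big).$$

**Lemma 2.** *If $N$ experts cover $\mathcal H$, then against every adaptive adversary Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}]\lesssim\sqrt{T\ln N}+\rho T,\qquad\mathbb E[\mathrm{Abs}]\le\mathbb E\sum_{t\text{ clean}}\min\{1,\gamma_t/\rho\}.$$

*Proof.* Each predicted round multiplies $\sum_Eu(E)$ by $1+a_t\le1+\rho$. So every expert abstains on at most $\log N+2\rho T$ predicted rounds. The expert that covers a minimizer in $\mathrm{OPT}_{\rm cen}$ therefore errs on at most $\mathrm{OPT}_{\rm cen}+\log N+2\rho T$ of them.

On every loss sequence of length at most $T$, the mixture loss of Multiplicative Weights exceeds the loss of the best expert by at most $\ln N/\eta+\eta T/8=\sqrt{(T/2)\ln N}$ [CL06, Theorem 2.2]. Since $y_t$ is fixed before the expert is drawn, the mixture loss is the conditional probability of a mistake. This proves the first bound when $\ln N\le T$. Otherwise the bound is trivial.

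Given the past and that round $t$ is clean, $a_t$ has mean at most $\gamma_t$. Markov's inequality gives the second bound. ∎

### 5.1 The Potential and the Experts

Put $B=T+1$, with the convention $B^{-\infty}=0$. For a sample $\sigma$ indexed by $I$ and a set $U\subseteq I$, define
$$\omega_j(\sigma,U)=\min_{\tilde\sigma}B^{L_j(\mathcal H[\tilde\sigma])},\qquad Z_j(\sigma)=\sum_{U\subseteq I}\omega_j(\sigma,U).$$
Here $\tilde\sigma$ ranges over the $2^{|U|}$ samples obtained from $\sigma$ by choosing the labels in $U$ freely. If $\omega_j(\sigma,U)>0$, then the instances in $U$ are shattered, so $|U|\le d$. If $\sigma$ is realizable, the term $U=\emptyset$ gives $Z_j(\sigma)\ge1$. In that case we set
$$\lambda_j(\sigma,x)=\frac1{Z_j(\sigma)}\sum_{U\subseteq I}\ \min_{y\in\{0,1\}}\omega_j(\sigma+(x,y),U).$$
By monotonicity of $L_j$, this lies in $[0,1]$.

Draw $q$ uniformly from $[0,1]$, and let $J\subseteq I$ contain each index independently with probability $q$. Write $\sigma_J$ for the resulting subsample, and define
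$$\Psi_j(\sigma)=\mathbb E_{q,J}\ln Z_j(\sigma_J),\qquad\bar\lambda_j(\sigma,x)=\mathbb E_{q,J}\,\lambda_j(\sigma_J,x).$$
We have $\Psi_j(\sigma)\ge0$ for realizable $\sigma$, and $\Psi_j(\sigma)=-\infty$ otherwise. None of $Z_j,\lambda_j,\Psi_j,\bar\lambda_j$ depends on the order of the examples.

**Lemma 3 (Adding one example).** *Let $\sigma$ be realizable.*

*(a) If $\bar\lambda_j(\sigma,x)\le1/12$, then $\min_y\Psi_j(\sigma+(x,y))\le\Psi_j(\sigma)-1/8$.*

*(b) $\sum_{i\in I}\lambda_j(\sigma_{I\setminus\{i\}},x_i)\le2d$.*

*Proof.* Write $\omega_U=\omega_j(\sigma,U)$ and $\omega_U^y=\omega_j(\sigma+(x,y),U)$, so that $\omega_U^y\le\omega_U$. In $Z_j(\sigma+(x,y))$, the set consisting of $U$ and the new index contributes $\min\{\omega^0_U,\omega^1_U\}$. Hence
$$Z_j(\sigma+(x,y))=\sum_{U\subseteq I}\omega_U^y+\lambda_j(\sigma,x)Z_j(\sigma)\le2Z_j(\sigma).\tag{1}$$
Let $r_y(\sigma)=Z_j(\sigma+(x,y))/Z_j(\sigma)$. Since $\omega^0_U+\omega^1_U\le\omega_U+\min\{\omega^0_U,\omega^1_U\}$, equation (1) gives
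$$r_0(\sigma)+r_1(\sigma)\le1+3\lambda_j(\sigma,x).$$
The same holds for each subsample $\sigma_J$. The new example enters the subsample with probability $q$, and $\ln r\le r-1$. Therefore
$$\sum_y\big(\Psi_j(\sigma+(x,y))-\Psi_j(\sigma)\big)=\mathbb E\Big[q\sum_y\ln r_y(\sigma_J)\Big]\le\mathbb E\big[q\,(3\lambda_j(\sigma_J,x)-1)\big]\le3\bar\lambda_j(\sigma,x)-\tfrac12 .$$
Under the hypothesis of (a), the right side is at most $-1/4$. This proves (a).

For (b), inequality (1) gives $Z_j(\sigma)\le2Z_j(\sigma_{I\setminus\{i\}})$. So
$$\lambda_j(\sigma_{I\setminus\{i\}},x_i)=\frac{\sum_{U\ni i}\omega_U}{Z_j(\sigma_{I\setminus\{i\}})}\le\frac{2\sum_{U\ni i}\omega_U}{Z_j(\sigma)}.$$
Summing over $i$ gives at most $2\sum_U|U|\,\omega_U/Z_j(\sigma)\le2d$. ∎

**Lemma 4 (Adding one batch).** *Let $\sigma$ be realizable and $j\ge1$. Fix $n\le T$ further instances, and let $\sigma'$ range over the extensions of $\sigma$ to them.*

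*(a) Every $\sigma'$ satisfies $\Psi_{j-1}(\sigma')\le\Psi_j(\sigma)+n/B$.*

*(b) For each integer $g\ge0$, at most $B^g$ extensions satisfy $L_{j-1}(\mathcal H[\sigma'])\ge L_j(\mathcal H[\sigma])-g$.*

*Proof.* (a) Let $U$ be a set of old indices and $W$ a set of new ones. Let $\tilde\sigma$ attain the minimum in $\omega_j(\sigma,U)$. Definition 1, applied to the batch $W$, gives a labeling $\pi$ of $W$ with
$$L_{j-1}(\mathcal H[\tilde\sigma+\pi])\le L_j(\mathcal H[\tilde\sigma])-|W|.$$
Adding the new examples outside $W$ cannot increase the left side. Hence $\omega_{j-1}(\sigma',U\cup W)\le B^{-|W|}\omega_j(\sigma,U)$. Summing over $U$ and $W$ gives
$$Z_{j-1}(\sigma')\le(1+1/B)^nZ_j(\sigma).$$
Apply this to each subsample of $\sigma'$ and its old part. Then take logarithms and average.

(b) Suppose the extensions in question shatter a set $W$ of new indices. By monotonicity, every labeling $\pi$ of $W$ has $L_{j-1}(\mathcal H[\sigma+\pi])\ge L_j(\mathcal H[\sigma])-g$. Definition 1 then forces $|W|\le g$. By the Sauer–Shelah lemma, there are at most $(n+1)^g\le B^g$ such extensions. ∎

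We now define the experts. Set
$$\tau=\lceil T/k\rceil,\qquad\Lambda=L_{2k},\qquad M=\lfloor8(\Lambda\ln B+1)\rfloor,\qquad c=\lceil24d\ln B\rceil .$$
Lemma 1 gives $1\le\Lambda\le2L_k\le2kd$, and therefore $M\le kc$. There is one expert for each *advice* $(F,n_1,\dots,n_{2k})$. Here $F\subseteq[T]$ has $|F|\le M$, and the $n_i$ are positive integers with $\sum_i\lceil\log_Bn_i\rceil\le\Lambda$.

> **Algorithm 2: The expert with advice $(F,n_1,\dots,n_{2k})$.**
> Start with the empty sample $\sigma$ and level $j=2k$. Break all ties lexicographically. In round $t$:
> 1. If $\bar\lambda_j(\sigma,x_t)>1/12$, output $\perp$.
> 2. Otherwise, let $y$ maximize $\Psi_j(\sigma+(x_t,y))$. If $t\in F$ and $\sigma+(x_t,1-y)$ is realizable, make a *correction*: output $1-y$ and add $(x_t,1-y)$ to $\sigma$ with index $t$. If not, output $y$.
> 3. In either case, make a *completion* if $\tau$ divides $t$, or if $c$ corrections have occurred since the last completion. To do so, list the realizable extensions $\sigma'$ of $\sigma$ to $x_1,\dots,x_t$ in nonincreasing order of $L_{j-1}(\mathcal H[\sigma'])$. At the $i$th completion, replace $\sigma$ by entry $n_i$, or by the last entry if the list is shorter. Then decrease $j$ by one.

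The sample $\sigma$ is always realizable. Each of the two triggers in step 3 fires at most $k$ times, because $T/\tau\le k$ and $|F|\le kc$. So there are at most $2k$ completions, and the expert is well defined.

### 5.2 Misclassification Error Analysis

**Lemma 5.** *These experts cover $\mathcal H$, and their number $N$ satisfies $\ln N\lesssim L_k\log^2T$.*

*Proof.* There are at most $B^M$ sets $F$. There are at most $(2k+1)^\Lambda$ vectors $(\lceil\log_Bn_i\rceil)_i$, and each arises from at most $B^\Lambda$ sequences $(n_i)$. This gives the bound on $N$.

Fix $h\in\mathcal H$ and $x_1,\dots,x_T$. Run Algorithm 2 with $h$ in place of the advice: in step 2 make a correction exactly when $y\ne h(x_t)$, and at each completion choose the labels of $h$. Every output is then $h(x_t)$ or $\perp$. We show that an allowed advice reproduces this run.

The potential $\Psi_j(\sigma)$ starts at $\Lambda\ln B$ and stays nonnegative. Each correction lowers it by at least $1/8$, by Lemma 3(a). Each round enters $\sigma$ at most once, so by Lemma 4(a) the first $2k$ completions raise the potential by at most $T/B<1$ in total. Hence at most $M$ corrections occur before a $(2k+1)$th completion is called for. Such a call would need at least $(k+1)c>M$ corrections, so it never happens. Let $F$ be the set of corrected rounds.

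At the $i$th completion, let $n_i$ be the position of the labels of $h$ in the list, and let
$$g_i=L_j(\mathcal H[\sigma])-L_{j-1}(\mathcal H[\sigma'])\ge0 .$$
Lemma 4(b) gives $n_i\le B^{g_i}$. The quantity $L_j(\mathcal H[\sigma])$ starts at $\Lambda$, never increases and stays nonnegative. Thus $\sum_ig_i\le\Lambda$. Setting the unused $n_i$ to 1 gives an allowed advice. ∎

### 5.3 Abstention Error Analysis

We start with a lemma on random permutations. Let $H_n=\sum_{i\le n}1/i$.

**Lemma 6.** *Let $m\ge1$. Consider $Q$ functions $f(S,a)\in[0,1]$, defined for $S\subseteq[2m]$ with $|S|\le m$ and for $a\in[2m]\setminus S$. Suppose that each satisfies*
$$\sum_{a\in S}f(S\setminus\{a\},a)\le\kappa\qquad\text{whenever }|S|\le m+1.$$
*Let $\pi$ be a uniform permutation of $[2m]$, let $S_i=\{\pi(1),\dots,\pi(i)\}$, and let*
$$G_f=\sum_{i=0}^m\frac1m\sum_{a\notin S_m}f(S_i,a).$$
*Then $\mathbb E\max_fG_f\le8(\ln Q+\kappa H_{m+1})$.*

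*Proof.* Fix $f$. For $0\le i\le m$, put $X_i=f(S_i,\pi(i+1))$ and
$$\mu_i=\mathbb E[X_i\mid\pi(1),\dots,\pi(i)]=\frac1{2m-i}\sum_{a\notin S_i}f(S_i,a).$$
Since $S_i\subseteq S_m$, we have $G_f\le2\sum_i\mu_i$.

First reveal $\pi$ forward. As $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of $e^{-X_i}$ is at most $e^{-\mu_i/2}$. Hence
$$\mathbb E\exp\Big(\sum_i(\mu_i/2-X_i)\Big)\le1.$$

Next reveal $\pi$ backward. The values $\pi(i+2),\dots,\pi(2m)$ determine $S_{i+1}$ and $X_{i+1},\dots,X_m$. Given these values, $\pi(i+1)$ is uniform in $S_{i+1}$, so $X_i$ has conditional mean at most $\kappa/(i+1)$. As $e^z\le1+2z$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_iX_i\Big)\le\exp(2\kappa H_{m+1}).$$

By Cauchy–Schwarz, $\mathbb Ee^{G_f/8}\le\mathbb E\exp(\sum_i\mu_i/4)\le\exp(\kappa H_{m+1})$. Sum over $f$ and apply Jensen's inequality. ∎

**Lemma 7.** *Fix the injected rounds and instances of an oblivious adversary. If $t$ is the $(\tau+m)$th clean round, with $m\ge1$, then $\mathbb E[\gamma_t]\lesssim d\log^2T/m$.*

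*Proof.* Let $I$ be the set of the first $m$ clean rounds. Then $I\subseteq[t-\tau]$.

**Possible states.** At the start of round $t$, the sample of any expert has index set $[b]\cup C$, where $t-\tau\le b<t$, $C\subseteq[t-1]$ and $|C|<c$. So its index set is $I\cup I'$, where $I'$ belongs to a fixed family of at most $B^{c+1}$ subsets of $[t-1]\setminus I$. Its labels are those of some $h\in\mathcal H$, and we write $h|_{I\cup I'}$ for this sample. Markov's inequality gives
$$\gamma_t\le12\max_{j,I',h}\ \mathbb E_{x\sim D}\,\bar\lambda_j(h|_{I\cup I'},x).\tag{2}$$
Condition on the instances in $[t-1]\setminus I$. The instances in $I$ remain i.i.d. from $D$, because the adversary is oblivious.

**Symmetrization.** By Jensen's inequality, the expected maximum in (2) can only increase if we replace $\mathbb E_{x\sim D}$ by the average over $m$ further independent draws. Generate all $2m$ draws by sampling $z_1,\dots,z_{2m}$ and an independent uniform permutation $\pi$, and placing $z_{\pi(1)},\dots,z_{\pi(m)}$ in the rounds $I$.

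Condition on $z_1,\dots,z_{2m}$. Now $h$ matters only through its labels on at most $2T$ fixed points. The maximum therefore ranges over
$$Q\le(2k+1)B^{c+1}(2B)^d$$
triples $(j,I',h)$, and this set of triples does not depend on $\pi$.

**Using the subsample.** Fix a triple, and split the random set $J$ in the definition of $\bar\lambda_j$ into $J\cap I$ and $J\cap I'$. The size of $J\cap I$ is uniform on $\{0,\dots,m\}$, since
$$\int_0^1\binom mi q^i(1-q)^{m-i}\,dq=\frac1{m+1}.$$
Given that this size is $i$, the set $J\cap I$ is a uniform $i$-subset of $I$ and is independent of $J\cap I'$. Let $\nu_i$ be the conditional law of $J\cap I'$. Define
$$f(S,a)=\mathbb E_{J'\sim\nu_{|S|}}\ \lambda_j\big(((z_s,h(z_s)))_{s\in S}+h|_{J'},\ z_a\big).$$
All terms of $\sum_{a\in S}f(S\setminus\{a\},a)$ use the same law $\nu_{|S|-1}$. So Lemma 3(b), applied for each $J'$, bounds this sum by $2d$.

Given $S_m$, the set $S_i$ is a uniform $i$-subset of $S_m$. Hence the average of $\bar\lambda_j(h|_{I\cup I'},\cdot)$ over the $m$ further draws equals $\mathbb E[G_f\mid S_m]/(m+1)$. Jensen's inequality and Lemma 6 now give
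$$\mathbb E[\gamma_t]\le\frac{96\,(\ln Q+2dH_{m+1})}{m+1}\lesssim\frac{d\log^2T}{m}.\qquad∎$$

*Proof of Theorem 1.* In Lemma 2, bound the contribution of each of the first $\tau$ clean rounds by 1, and apply Lemma 7 to the others. For a universal constant $C_0$, this gives
$$\mathbb E[\mathrm{Abs}]\le\tau+C_0\,d\log^3T/\rho .$$
Choose $\rho=C_0\,d\log^3T/\tau$, so that $\mathbb E[\mathrm{Abs}]\le2\tau$. By Lemmas 2 and 5,
$$\mathbb E[\mathrm{Reg}]\lesssim\sqrt{TL_k}\log T+\rho T\lesssim\sqrt{TL_k}\log T+kd\log^3T.\qquad∎$$

## 6 Proof of Theorem 2

We first make all batches the same size. Say that $V$ shatters an *$(s,0)$-tree* if it is nonempty. It shatters an *$(s,r)$-tree* if there are $s$ points such that, for each labeling $\pi$ of them, $V[\pi]$ shatters an $(s,r-1)$-tree.

**Lemma 8.** *Let $s\ge1$ and $r,K\ge0$ be integers. If $L_K(V)\ge rs+K(s-1)$, then $V$ shatters an $(s,r)$-tree.*

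*Proof.* We use induction on $K$. For $K=0$, the hypothesis forces $r=0$ and $V\neq\emptyset$.

For $K\ge1$, take a batch that witnesses the inequality. It is shattered by $V$. Let $n$ be its size, and let $a=\lfloor n/s\rfloor$. If $a\ge r$, the batch alone supplies the tree. Otherwise, since $n\le as+s-1$, each labeling $\pi$ of the batch satisfies
$$L_{K-1}(V[\pi])\ge(r-a)s+(K-1)(s-1).$$
Use $as$ points of the batch for the first $a$ levels, and the induction hypothesis for the rest. ∎

*Proof of Theorem 2.* Let $K=\lfloor T/(16A)\rfloor\ge1$ and $\ell=\min\{T,L_K\}\ge1$. If $\ell\ge2K$, put $s=\lfloor\ell/(2K)\rfloor$ and $r=K$. Otherwise put $s=1$ and $r=\min\{\ell,K\}$. In both cases $rs\ge\ell/4$, and $\mathcal H$ shatters an $(s,r)$-tree by Lemma 8.

Let $n=A\lfloor T/(rA)\rfloor$. Since $r\le K$, we have $n\ge16A$ and $n\ge T/(2r)$. Also $n\ge s$, because either $s=1$ or $rs\le T/2$.

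**The sequence.** All labels are independent fair bits, and we write $\epsilon_t=2y_t-1$. There are $r$ phases of $n$ rounds each, starting at the root of the tree. Within a phase, the instances are drawn independently and uniformly from the $s$ points of the current node. For each such point $z$, let
$$Y_z=\sum_{t\text{ in the phase}}\epsilon_t\mathbf 1[x_t=z].$$
At the end of the phase, move to the child in which each $z$ has label $\mathbf 1[Y_z\ge0]$. Any rounds after the last phase use a fixed instance. Let $h\in\mathcal H$ be a hypothesis assigned in advance to the leaf reached and consistent with its path. The whole sequence is generated independently of the learner.

**Few abstentions in each phase.** Fix a phase. Condition on all earlier examples and on the labels in this phase. Consider the adversary that injects those earlier examples, leaves this phase clean with $D$ uniform on the current node, and injects a fixed instance afterward. It uses the labels on which we conditioned. This adversary is oblivious, and up to the end of the phase it gives the learner the same distribution of observations as our sequence. So the expected number of abstentions in the phase is at most $A$, given any values of the earlier examples.

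**Regret.** Let $\alpha_t=\mathbf 1[\hat y_t\ne\perp]$. Each prediction is wrong with conditional probability $1/2$. Comparing the learner with $h$ gives
$$\mathbb E[\mathrm{Reg}]\ge\frac12\,\mathbb E\sum_t\alpha_t\epsilon_t(2h(x_t)-1).\tag{3}$$
The rounds after the last phase contribute zero in expectation. A phase contributes at least $\sum_z(|Y_z|-|R_z|)$ to the sum, where
$$R_z=\sum_{t\text{ in the phase}}(1-\alpha_t)\epsilon_t\mathbf 1[x_t=z].$$

Condition on the earlier examples. The learner chooses $\alpha_t$ before seeing $\epsilon_t$, so $R_z$ is a sum of martingale differences. Hence $\sum_z\mathbb ER_z^2$ equals the expected number of abstentions in the phase, which is at most $A$. By Cauchy–Schwarz,
$$\sum_z\mathbb E|R_z|\le\sqrt{sA}\le\sqrt{sn}/4.$$

With $\nu=n/s\ge1$, we have $\mathbb EY_z^2=\nu$ and $\mathbb EY_z^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives
$$\mathbb E|Y_z|\ge(\mathbb EY_z^2)^{3/2}/(\mathbb EY_z^4)^{1/2}\ge\sqrt\nu/2,$$
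so $\sum_z\mathbb E|Y_z|\ge\sqrt{sn}/2$. Substituting into (3),
$$\mathbb E[\mathrm{Reg}]\ge\frac{r\sqrt{sn}}8\ge\frac18\sqrt{\frac{rsT}2}\gtrsim\sqrt{T\ell}.$$

Some fixed realization of the sequence does at least as well, and the adversary can inject it. Finally, $\lceil T/A\rceil\le32K$, so Lemma 1 gives $L_K\ge L_{\lceil T/A\rceil}/32$. ∎

## 7 Discussion

The regret on the predicted rounds is governed by one sequence $L_1\le L_2\le\cdots$, and the abstention budget selects the term. We close with the limits of this result.

**Small budgets.** Theorem 2 holds for all $A\le T/16$, but the term $kd\log^3T$ in Theorem 1 can dominate when $A<d^2\log^4T$. The bounds still match up to logarithms when $L_k$ is of order $kd$, because $\min\{T,u\}\le\sqrt{Tu}$. We do not know whether the extra term is needed for other classes.

**Adaptive injections.** Lemma 7 needs the injected instances to be independent of the clean ones. Corollary 3 gives natural classes for which adaptivity costs at most a logarithmic factor. We make no such claim for general VC classes.

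**Computational aspects.** Our learner evaluates $L_j$ on version spaces and enumerates exponentially many experts. It would be useful to have an efficient reduction that turns a learner with lookahead into a learner with abstention.

## Appendix A: Proofs of the Corollaries

We use the fact that a learner that never abstains can achieve regret $O(\sqrt{T\,\mathrm{Ldim}\log T})$ against any adversary [BPS09].

**Proof of Corollary 1.** In the stated range, $L_k\le kd\le T$. So Theorem 2 gives the lower bound on $R_{\rm abs}$.

If $\mathrm{Ldim}\le k$, then $L_k=\mathrm{Ldim}$, and the learner of [BPS09] gives the upper bound. Otherwise $L_k\ge k$. Apply Theorem 1 with $k'=\lceil4T/A\rceil\le\min\{4k,T\}$. The abstention error is at most $2\lceil A/4\rceil\le A$, and $L_{k'}\le4L_k$. The assumption on $A$ gives $kd^2\log^4T\le2T$. Therefore
$$kd\log^3T\lesssim\sqrt{Tk}\log T\le\sqrt{TL_k}\log T.$$

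For the lower bound on $R_{\rm look}$, use the sequence of Section 6 with $\alpha_t=1$ for all $t$. Each phase consists of whole blocks, so lookahead reveals nothing about labels that have yet to be predicted.

For the upper bound, use experts that start at level $k$ and make no corrections. At the start of each block, an expert makes a completion that includes the announced instances, and then outputs the chosen labels. As in Lemma 5, the sequences with $\sum_{i\le k}\lceil\log_Bn_i\rceil\le L_k$ reproduce every $h\in\mathcal H$. There are at most $B^{2L_k}$ of them. Multiplicative Weights over these experts has regret at most $\sqrt{TL_k\ln B}$. ∎

**Proof of Corollary 2.** The three upper bounds follow from [BPS09], from Theorem 1 with $k=\lceil T^{1/3}\rceil$, and from the trivial bound $T$.

Conversely, suppose both errors are at most an integer $A\ge1$. Either $A>T/16$, or Theorem 2 gives $A\gtrsim\sqrt{T\min\{T,L_{\lceil T/A\rceil}\}}$. By Lemma 1, the minimum is at least $1$, $T/A$ and $T$ in the three cases. Solving for $A$ gives the three rates. ∎

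**Proof of Corollary 3.** *Lower bound.* Intersect $w$ distinct halfspaces that contain the unit ball and are tangent to it. In the relative interior of each of the $w$ facets, choose $p$ affinely independent points. Through each point take a short segment normal to its facet.

The hyperplane of a facet can be moved to cross its $p$ segments at any prescribed points. If the segments are short enough, the segments of the other facets stay inside the moved halfspace. So, on these segments, $\mathcal G$ contains a product of $wp$ threshold classes. Lemma 1 gives $L_k(\mathcal G)\ge kwp$ for all $k$. Since $A\ge wp$, Theorem 2 gives the claim.

*Upper bound.* We use the following result of [BKMS21], in the form stated in [Mon26, Lemma 1]. For every distribution on $\mathbb R^p$ and every $\varepsilon\in(0,1)$, there are $(p/\varepsilon)^{O(p)}$ pairs of binary functions $b^-\le b^+$, called brackets, with three properties:

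- every halfspace $h$ satisfies $b^-\le h\le b^+$ for some pair;
- each *gap* $\{b^-\ne b^+\}$ has mass at most $\varepsilon$;
- each $b^\pm$ is a union or an intersection of at most $p+2$ halfspaces.

All such gaps belong to one class of VC dimension $O(p^2\log p)$. For a class of VC dimension $v\ge1$, the largest mass of a member that misses $m$ i.i.d. draws has expectation $O(v\log(2m)/m)$. Both facts follow from [BEHW89].

Let $k=\lceil4T/A\rceil$ and $\tau=\lceil T/k\rceil\le A/2$. As in [Mon26], at the start of each block of $\tau$ rounds, build brackets for the empirical distribution of the history with $\varepsilon=1/(2T)$. Their gaps contain no earlier instance. In the first block, use the single bracket $(0,1)$. Pad these lists to a common length by repetition.

An expert specifies one $f\in\mathcal F$ for the whole horizon, and $w$ positions in the list of each block. It abstains if $x_t$ lies in one of its $w$ current gaps. Otherwise it applies $f$ to the values of its brackets at $x_t$. These experts cover $\mathcal G$. Since $|\mathcal F|\le(2^w+1)^{d_{\mathcal F}}$, $d_{\mathcal F}\le k$ and $p\le T$,
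$$\ln N\lesssim wd_{\mathcal F}+kwp\log T\lesssim kwp\log T.$$

Generate the clean instances in advance as an i.i.d. sequence, hidden until each is used. If the $(\tau+m)$th clean round occurs, all current gaps miss the first $m$ clean instances, whatever the adversary has done. At that round, $\gamma_t$ is therefore at most $w$ times the largest mass of a gap that misses them. Lemma 2 gives
$$\mathbb E[\mathrm{Abs}]\le\tau+C_1wp^2\log p\,\log^2T/\rho$$
for a universal constant $C_1$. Choose $\rho$ so that the second term equals $\tau$. Then $\mathbb E[\mathrm{Abs}]\le A$, and
$$\mathbb E[\mathrm{Reg}]\lesssim\sqrt{Tkwp\log T}+kwp^2\log p\,\log^2T.$$
By the lower limit on $A$, the second term is at most a constant times the first. ∎
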